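# An Approximation Scheme with Optimal Exponent under Gap-ETH for Protected User Maximization in Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing system can hide locations by reporting users in disjoint groups of at least $k$, each tagged with a point within distance $\delta$ of its members. Maximizing the number of protected users among $n$ users in the plane is the NP-hard problem $\mathbf{PUM_N}$ of Zhang et al. Their $(1-\epsilon)$-approximation algorithm takes time exponential in the number of users in a grid square. In this paper, we give a deterministic $(1-\epsilon)$-approximation algorithm with running time $O(n\log n)+k^{O(1/\epsilon)}n$. It allows any $k\ge2$ and any user density, and it relaxes neither $k$ nor $\delta$. We then prove that the exponent is optimal up to a constant factor under the Gap Exponential Time Hypothesis (Gap-ETH): there is a constant $c>0$ such that time $k^{c/\epsilon}n^{O(1)}$ is impossible for every sufficiently large fixed $k$. The algorithm extends to any fixed dimension $d$, with exponent $O(1/\epsilon^{d-1})$.**

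***Index Terms*—Crowdsensing, location privacy, $k$-anonymity, approximation scheme, Gap-ETH.**

## I. Introduction

Crowdsensing platforms build maps of noise, traffic and air quality from readings taken by mobile users. A reading is useful only with a reasonably accurate location, yet an accurate location can identify its owner. A common compromise is $k$-anonymity [2], under which at least $k$ users report the same perturbed location.

Zhang et al. [1] studied this compromise as an optimization problem. The platform fixes the largest location error $\delta$ that it accepts, and the goal is to protect as many users as possible. When groups may share users, the problem is solvable in polynomial time. When each user joins at most one group, it is called $\mathbf{PUM_N}$ and is NP-hard. For this case, Theorem 2 of [1] states that a shifted-grid algorithm, $\mathsf{NPUM_N}$, has ratio $1-\epsilon$. A grid square with $n_p$ users costs it
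$$O\big((8/\epsilon^2)^{n_p}\,n_p^{16/\epsilon^2}\big)$$
time. Since $n_p$ can equal $n$, this is exponential even for fixed $k$ and $\epsilon$.

In this paper, we remove the exponential dependence on density and determine the right dependence on $\epsilon$. One obstacle is that a small region may need many disks, because disks compete for users. Our main observation is that cutting through a crowded place loses only $O(k)$ users, however crowded it is. We therefore cut at a rate proportional to the local density.

### A. Contributions

The main contributions are as follows.

- We design a $(1-\epsilon)$-approximation algorithm $\mathsf{LPUM_N}$ that runs in $O(n\log n)+k^{O(1/\epsilon)}n$ time in the plane (Theorem 1). To our knowledge, it is the first polynomial-time approximation scheme for $\mathbf{PUM_N}$.
- We extend it to each fixed dimension $d\ge3$, with time $O(n\log n)+k^{O(1/\epsilon^{d-1})}n$ (Theorem 2).
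- Assuming Gap-ETH, we prove that the planar exponent $O(1/\epsilon)$ is optimal, both for each large fixed $k$ and when $k$ is part of the input. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we exclude time $f(\epsilon)n^{O(1)}$ when $k$ is part of the input (Theorem 3).

Section II reviews related work, and Section III states the problem. Section IV presents the algorithm, and Section V proves the lower bounds. Section VI compares the algorithm with $\mathsf{NPUM_N}$. Section VII concludes.

## II. Related Work

### A. Anonymity through Clustering

Aggarwal et al. [3] introduced $r$-gather, which minimizes the largest cluster radius subject to a minimum cluster size. Zeng et al. [4] studied it for location anonymity, and Ahmadian and Swamy [5] treated lower bounds together with outliers. These works approximate a radius objective, whereas $\mathbf{PUM_N}$ keeps the radius fixed. Arulselvan et al. [6] studied matchings with lower quotas, a non-geometric generalization of our problem. The closest work to ours is [1].

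### B. Approximation Schemes and Their Limits

Grid shifting is due to Hochbaum and Maass [7]. Maximum coverage by disks is studied in [8], [9], where the number of disks is limited but a disk needs no points of its own. Our algorithm uses Baker's layering [10] and the tree decomposition described by Eppstein [11]. Letting a weighted vertex occupy an interval of layers is also a known idea; see Kammer and Tholey [12]. Our contribution is a representation of $\mathbf{PUM_N}$ in which one weight controls both the number of states and the affordable rate of cutting.

Marx [13], [14] developed lower bounds for geometric approximation schemes. Grid problems with inequality constraints appear in Marx and Sidiropoulos [15], and Cáceres et al. [16] used them to prove shifting optimal under Gap-ETH for several problems on unit balls. We follow this approach and use the standard grouping of clauses into blocks, as in [17]. The encoding by anonymous groups, including the case of fixed $k$, is specific to this paper.

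## III. System Model and Problem Formulation

### A. System Model

We use the model of [1]. A trusted party knows the planar locations $\mathcal L$ of $n$ users and sends only perturbed locations to the platform. Several users may share a location. Running times count arithmetic operations, comparisons and floors. Rational inputs require only rational arithmetic.

### B. Problem Formulation

A *group* is a set of at least $k$ users contained in a closed disk of radius $\delta$. The center of the disk is their perturbed location.

**$\mathbf{PUM_N}$:** Given $\mathcal L$, $\delta>0$ and $2\le k\le n$, find pairwise disjoint groups containing as many users as possible.

The disks of different groups may intersect. We denote the optimum by $\mathrm{OPT}$ and scale so that $\delta=1$. Logarithms are binary.

### C. Geometric Problem Transformation

For integers $i,j$, we use three kinds of squares:

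- a *cell* is $[i,i+1)\times[j,j+1)$;
- a *tile* is $[2i,2i+2)\times[2j,2j+2)$;
- a *window* is $[2i,2i+4)\times[2j,2j+4)$.

A window consists of 4 tiles, or 16 cells, and each tile lies in 4 windows. Every cell fits in a unit disk, and every unit disk lies in a window. We write $n_C$ and $n_v$ for the numbers of users in a cell $C$ and a window $v$.

**Definition 1 (Active Window).** *A window $v$ is active if it contains a group. Its weight is $w(v)=\lceil n_v/k\rceil$. The total weight of the active windows is $W$.*

**Lemma 1.** $kW\le72\,\mathrm{OPT}$.

*Proof.* Let $o_v$ be the optimum for the users of an active window $v$. Then $o_v\ge k$. Making one group of each cell with at least $k$ users gives $o_v\ge n_v-16k$. Hence $kw(v)\le n_v+k\le18o_v$. The parities of $i$ and $j$ split the windows into four classes of pairwise disjoint windows, so $\sum_v o_v\le4\,\mathrm{OPT}$. ∎

**Definition 2 (Completion).** *Let $\mathcal F$ be a family of disjoint groups, and let $r_C$ count the users of cell $C$ outside these groups. The completion of $\mathcal F$ adds these $r_C$ users as one more group whenever $r_C\ge k$.*

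Put $\mathrm{loss}(r)=r$ for $r<k$, and $\mathrm{loss}(r)=0$ otherwise. The completion protects
$$\mathrm{val}(\mathcal F)=\sum_C\big(n_C-\mathrm{loss}(r_C)\big)\tag{1}$$
users. We assign each group of $\mathcal F$ to a window containing it, called its *home*. To *close* a window is to forbid it as a home. Let $b_v=\min\{\lfloor n_v/k\rfloor,16k\}$.

**Lemma 2.** *For every set $X$ of windows, there is a family $\mathcal F$ with no home in $X$, with at most $b_v$ groups at each home $v$, and with $\mathrm{val}(\mathcal F)\ge\mathrm{OPT}-16k|X|$.*

*Proof.* Take an optimal solution and assign homes. For each $v$, process the groups with home $v$ as follows. While some cell contains between $1$ and $k-1$ users of unmarked groups, mark all unmarked groups that meet this cell. Each of the 16 cells triggers this step at most once, so fewer than $16k$ groups are marked. By disjointness, at most $n_v/k$ are marked.

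Let $\mathcal F$ consist of all marked groups. A user of an unmarked group now lies in a cell with at least $k$ users outside $\mathcal F$, and the completion protects that user. Thus $\mathrm{val}(\mathcal F)\ge\mathrm{OPT}$.

Finally, delete the groups with home in $X$. This changes at most $16|X|$ terms of (1), each by less than $k$. ∎

## IV. Approximation Scheme for $\mathbf{PUM_N}$

### A. Overview

We describe the groups at a window by their centers and by how many users they take from each cell. The identities of these users are then recovered by bipartite matching. This gives a constraint problem on a planar graph in which a node of weight $w$ has $k^{O(w)}$ states. We use the weights as lengths and cut the graph at regular distances. Lemmas 1 and 2 bound the loss, and dynamic programming solves the remaining pieces.

### B. Algorithm Design

**Plans.** A *candidate* for an active window $v$ is the center of the smallest disk enclosing some set of at most three users of $v$. Every group in $v$ is within distance 1 of a candidate, since its smallest enclosing disk is determined by at most three members.

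An *entry* consists of a candidate $h$ and a count $s_C\in\{0,\dots,n_v\}$ for each cell $C$ of $v$, with $\sum_Cs_C\ge k$. A *plan* for $v$ is a list of at most $b_v$ entries.

**Lemma 3.** *An active window $v$ has $k^{O(w(v))}$ plans.*

*Proof.* Write $w=w(v)$. There are fewer than $(n_v+1)^{19}$ entries, and hence at most $(n_v+1)^{19b_v}$ plans. Also $n_v+1\le2kw$. If $w\le k$, then $b_v\log(2kw)\le3w\log k$. If $w>k$, then
$$b_v\log(2kw)\le16k\,(3\log k+w/k)\le64\,w\log k.\qquad∎$$

**The constraint graph.** The nodes of $G$ are the active windows and their tiles. Each window is adjacent to its four tiles. Drawing every node at the center of its square shows that $G$ is planar. The weight $w(T)$ of a tile is the sum of the weights of its neighbors, so the tile weights sum to $4W$.

A *state* of a window is a plan. A *state* of a tile $T$ is a choice of plans for its neighbors that is *feasible* in the following sense. In each cell $C$ of $T$, the entries can be given disjoint sets of users, with each entry receiving its count $s_C$ of users within distance 1 of its center. Feasibility is a bipartite matching problem. The counts determine $r_C$, and the *profit* of the state is the sum of the terms of (1) for the cells of $T$. By Lemma 3, every node $x$ has $k^{O(w(x))}$ states.

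Adjacent nodes are *consistent* if they use the same plan for the window. Consistent states for all nodes yield disjoint groups $\mathcal F$ whose value is the total profit. Here the tiles outside $G$ contribute zero to (1), since none of their cells has $k$ users. Conversely, every family in Lemma 2 yields consistent states with total profit $\mathrm{val}(\mathcal F)$.

**Layering.** Choose a root in each component of $G$. Let $\mathrm{dist}(x)$ be the least total weight of a path from the root to $x$, counting both ends. Fix a shortest-path tree, and set
$$I(x)=\{\mathrm{dist}(x)-w(x)+1,\dots,\mathrm{dist}(x)\}.$$
Given a period $L$ and a shift $a\in\{0,\dots,L-1\}$, call $x$ *cut* if $I(x)$ contains an integer congruent to $a$ modulo $L$. A node $x$ is cut for at most $w(x)$ shifts.

We use the following known construction [11]. Given a planar graph with a rooted spanning tree, triangulate it. For each face, form a bag from the tree paths joining its three corners to the root. Join two bags when their faces share a non-tree edge. The result is a tree decomposition of maximum degree three, and it can be computed in time linear in its total size.

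**Lemma 4.** *Each component $K$ of the graph of uncut nodes has a tree decomposition with $O(|K|)$ bags, each of weight less than $3L$. It can be computed in $O(L|K|)$ time.*

*Proof.* For adjacent $x,y$ we have $\mathrm{dist}(y)-w(y)\le\mathrm{dist}(x)$, and symmetrically. Thus $I(x)\cup I(y)$ is an interval of integers. It follows that all intervals of $K$ lie in $(\ell,\ell+L)$ for some $\ell\equiv a\pmod L$. The intervals along a tree path to the root are disjoint, so such a path has weight less than $L$ inside $K$.

In the component of $G$ containing $K$, let $Y=\{y:\min I(y)\le\ell\}$. This set is disjoint from $K$ and closed under taking parents, so it is connected or empty. Suppose that $x\in K$ has a parent $y\notin K$. Then $y$ is cut and $\max I(y)<\ell+L$, which forces $y\in Y$.

If $Y$ is empty, $K$ therefore contains the root and inherits a spanning tree. Otherwise, add to $K$ a new root adjacent to the nodes whose parents lie outside $K$. The resulting graph is planar, because it is a minor of $G$ obtained by contracting $Y$. It also inherits a spanning tree. In either case, apply the construction above and delete any added root from the bags. ∎

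**Algorithm 1:** $\mathsf{LPUM_N}(\mathcal L,k,\delta,\epsilon)$

1. Scale so that $\delta=1$, and set $L\leftarrow\lceil20000/\epsilon\rceil$.
2. Build $G$ and compute the intervals $I(x)$.
3. For each $a\in\{0,\dots,L-1\}$:
   - (a) Let $X_a$ be the set of active windows that are cut or contain a cut tile. Allow only the empty plan for these windows.
   - (b) In each component of uncut nodes, find consistent states of maximum profit by dynamic programming.
   - (c) Form the groups by matching, and let $\mathcal H_a$ be their completion.
4. Return the $\mathcal H_a$ that protects the most users.

### C. Algorithm Analysis

**Theorem 1.** *For every $\epsilon\in(0,1)$, $\mathsf{LPUM_N}$ returns a feasible solution to $\mathbf{PUM_N}$ that protects at least $(1-\epsilon)\mathrm{OPT}$ users, in time $O(n\log n)+k^{O(1/\epsilon)}n$.*

*Proof.* We first prove the ratio and then bound the time.

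Step 3(a) fixes the state of every cut node and makes every edge with a cut end consistent. The components are therefore independent, and Step 3(b) finds the best solution with $X_a$ closed. By Lemma 2, $\mathcal H_a$ protects at least $\mathrm{OPT}-16k|X_a|$ users. A cut tile closes at most four windows, so
$$\sum_a|X_a|\le\sum_vw(v)+4\sum_Tw(T)=17W.$$
By Lemma 1, the best shift loses at most
$$\frac{16\cdot17\,kW}{L}\le\frac{19584}{L}\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.$$

Sorting the users into cells takes $O(n\log n)$ time. At most $4n/k$ windows have $k$ or more users. A window with at least $16k$ users is active, and each of the others can be tested in $O(k^4)$ time by trying all candidates. Dijkstra's algorithm gives the intervals in $O(n\log n)$ time.

We enumerate states only for uncut nodes. An uncut tile has weight less than $L$ and hence fewer than $kL$ users, so each feasibility test takes $(kL)^{O(1)}$ time. By Lemma 4, each bag has $k^{O(L)}$ joint states. The usual dynamic program stores the best profit in the subtree below a bag for each joint state. It takes $k^{O(L)}|K|$ time on a component $K$. Summing over all components and all $L$ shifts gives $k^{O(L)}n$. ∎

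The method also applies when further attributes, such as a rescaled time stamp, serve as extra Euclidean coordinates.

**Theorem 2.** *For fixed $d\ge3$, $\mathbf{PUM_N}$ with balls in $\mathbb R^d$ has a $(1-\epsilon)$-approximation algorithm with running time $O(n\log n)+k^{O(1/\epsilon^{d-1})}n$.*

*Proof.* Use cubes of sides $1/d$, $2$ and $4$ as cells, tiles and windows, and define candidates by at most $d+1$ users. Lemmas 1–3 hold with the same proofs and with constants depending on $d$.

Index the window $2i+[0,4)^d$ by $i\in\mathbb Z^d$. For each $b\in\{0,\dots,L-1\}$, close the active windows with $i_j\equiv b\pmod L$ for some $j\ge3$. Some $b$ closes at most $(d-2)W/L$ windows. Divide the other active windows into slabs according to the values $\lfloor(i_j-b)/L\rfloor$ for $j\ge3$. Windows in different slabs share no tile.

Within a slab, merge the windows that agree in their first two indices, and do the same for tiles. Add their weights and use tuples of states. The merged graph is a subgraph of the planar window–tile incidence graph. A node of weight $w$ still has $k^{O(w)}$ states, and the total weight over all slabs is $O(W)$.

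Apply Step 3 with period $L^{d-1}$. A cut node closes at most $4L^{d-2}$ windows, so the best shift closes $O(W/L)$ more windows. The total loss is $O(kW/L)=O(\mathrm{OPT}/L)$. Each bag has $k^{O(L^{d-1})}$ states, and a suitable $L=O(1/\epsilon)$ proves the claim. ∎

## V. Lower Bounds for $\mathbf{PUM_N}$

In this section, we show that the exponent in Theorem 1 is optimal under the following hypothesis [18], [19].

**Gap-ETH.** *There are constants $\gamma,\lambda>0$ such that no $O(2^{\lambda m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses.*

### A. Encoding a Grid by Users

Write $[N]=\{1,\dots,N\}$, and let $e_1,e_2$ be the coordinate vectors.

**Definition 3 (Monotone Grid).** *A monotone grid has a finite set of junctions $g\in\mathbb Z^2$, each with a set $S_g\subseteq[N]^2$, and a set of links $(g,g+e_i)$ between junctions. Junctions and links are called stations. A set $Z$ of stations is admissible if its junctions can be given values $x_g\in S_g$ such that $x_{g,i}\le x_{g+e_i,i}$ whenever the link $(g,g+e_i)$ and both its ends belong to $Z$.*

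**Lemma 5.** *Given a monotone grid with $\nu$ stations and any $k\ge7400N^2$, one can construct in time polynomial in $k$ and the grid's size an instance of $\mathbf{PUM_N}$ with rational coordinates, at most $2k\nu$ users, and*
$$\mathrm{OPT}=k\cdot\max\{|Z|:Z\text{ is admissible}\}.$$

The basic device is a *gate* $(o,u,\beta,\alpha)$, where $o$ is a point, $u$ is a unit vector and $-0.01\le\beta<\alpha\le0.01$. It consists of a *front* user at $o+(1+\alpha)u$ and a *back* user at $o-(1-\beta)u$. For the unit disk centered at $o+z$, we have three facts.

1. The disk contains at most one of the two users, as they are $2+\alpha-\beta>2$ apart.
2. If it contains the front user, then $u\cdot z\ge\alpha$. If it contains the back user, then $u\cdot z\le\beta$. This follows by projecting onto $u$.
3. Let $|z|\le0.1$. If $u\cdot z\ge\alpha+|z|^2$, the disk contains the front user, whose squared distance from the center is at most $(1-|z|^2)^2+|z|^2\le1$. Symmetrically, if $u\cdot z\le\beta-|z|^2$, it contains the back user.

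Thus a disk that needs one user of a gate must keep $u\cdot z$ outside $(\beta,\alpha)$.

*Proof of Lemma 5.* Put $M=4N$, $P=200N^2$ and $b=2M$, so that $k\ge37P$. Let
$$A=(2b+1)^2-b^2,\qquad B=2b(2b+1),\qquad R=(2b+1)^2+b^2.$$
These form a primitive Pythagorean triple with $A,B>2M$. The unit vector $u^*=(A,B)/R$ has both coordinates at most $4/5$. Since $A$ and $B$ are coprime,
$$|u^*\cdot x-u^*\cdot y|\ge1/R\quad\text{for distinct }x,y\in\{-M,\dots,M\}^2.\tag{2}$$
Set
$$\tau=\frac1{4R},\qquad\sigma=\frac{\tau}{100M^2},\qquad\eta=2\sigma N,\qquad\Delta=2+\frac\sigma2 .$$

*Construction.* Place junction $g$ at $o_g=2\Delta g$. It owns the following users:

- four *anchors*, which are single users at $o_g+(1-\eta)(\pm\frac35,\pm\frac45)$;
- the *axis gates* $\big(o_g,e_i,\sigma(j-1+\tau),\sigma(j-\tau)\big)$, for $i\in\{1,2\}$ and $-M<j\le M$;
- the *table gates* $\big(o_g,u^*,\sigma(u^*\cdot y-2\tau),\sigma(u^*\cdot y+2\tau)\big)$, for $y\in\{-M,\dots,M\}^2\setminus S_g$;
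- a *core* of $k-4-r_g$ users at $o_g$, where $r_g$ is the number of its gates.

A junction owns at most $4+8M+2(2M+1)^2\le P$ users outside its core.

Place a link $(g,g')$ with $g'=g+e_i$ at $o=o_g+\Delta e_i$. It owns two anchors of $2P$ users each, at $o\pm(1-\eta)e_{3-i}$, and a core of $k-4P-2M$ users at $o$.

For each $j$, consider the front user of axis gate $j$ of $g$ and the back user of axis gate $j$ of $g'$, both in direction $e_i$. By the choice of $\Delta$, they are respectively the back and the front user of the gate
$$\big(o,\ e_i,\ \sigma(j-\tfrac12-\tau),\ \sigma(j-\tfrac12+\tau)\big).$$
We call these $2M$ pairs the gates of the link. Every user is within distance $1.01$ of its owner, and there are at most $2k\nu$ users.

*Disks with $k$ users.* We claim that a unit disk contains at most $k$ users, with equality exactly when it consists of the core, the anchors and one user of every gate of a single station. There are three cases.

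(i) The disk contains no core. Stations lie on $\Delta\mathbb Z^2$, so at most nine are within $2.01$ of its center. It contains at most $9\cdot4P<k$ users.

(ii) The disk contains the core of a junction $g$. All other cores and all users of other junctions are more than 2 away from $o_g$. So are the anchors of any link in direction $e_i$, whose $i$th coordinates differ from that of $o_g$ by at least $\Delta$. Only users of $g$ remain, and Fact 1 gives the claim.

(iii) The disk contains the core of a link at $o$ in direction $e_i$. The anchors of another parallel link are at least $2\Delta-1$ away from $o$. Those of a perpendicular link differ from $o$ by at least $\Delta$ in coordinate $3-i$. All other cores, and all users of junctions other than the two ends, are also more than 2 away. Hence the disk contains at most $2P$ users not owned by the link. If it misses an anchor, it has at most $k-2M$ users.

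Suppose that it contains both anchors, and let its center be $o+z$. The parallelogram law gives $|z|^2\le2\eta\le0.01$. Consider a non-core user of an end junction that is not in a gate of the link. Its direction from that junction has inner product at most $4/5$ with the direction toward $o$. Its distance from $o$ is therefore at least $2-1.01\cdot\frac45>1.1$, and it is outside the disk. Fact 1 again gives the claim.

*From groups to an admissible set.* By the claim, each group has exactly $k$ users and contains the whole core of one station. Let $Z$ be the set of stations served by a solution, so that the solution protects $k|Z|$ users.

Let the disk of a junction $g\in Z$ have center $o_g+z$. Projecting onto the four anchor directions gives $3|z_1|+4|z_2|\le5\eta$, and so $|z_i|<\sigma M$. By Fact 2, the axis gates force $z/\sigma$ to be within $\tau$, in each coordinate, of some $x_g\in\{-M,\dots,M\}^2$. Then $|u^*\cdot z/\sigma-u^*\cdot x_g|<2\tau$, and the table gates force $x_g\in S_g$. In direction $e_i$, the group takes the front users with $j\le x_{g,i}$ and the back users with $j>x_{g,i}$.

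Now let a link $(g,g')$ in direction $e_i$ and both its ends be in $Z$, and put $j=x_{g,i}$. Junction $g$ takes its own front user $j$. The link must therefore take the back user $j$ of $g'$. Then $g'$ must take its own front user $j$, so $j\le x_{g',i}$. Hence $Z$ is admissible.

*From an admissible set to groups.* Center the disk of each junction $g\in Z$ at $o_g+\sigma x_g$. Center the disk of each link $(g,g')\in Z$ in direction $e_i$ at $o+\sigma xe_i$. Here $x=x_{g,i}$ if $g\in Z$, $x=x_{g',i}$ if $g'$ is the only end in $Z$, and $x=1$ otherwise.

Every displacement $z$ satisfies $|z|\le\eta$ and $|z|^2\le\sigma\tau$. The first bound puts the core and the anchors in the disk. Each gate of the station is cleared by a margin of at least $\sigma\tau$; for table gates this follows from (2). By Fact 3, each disk contains $k$ users.

A link takes the front users of $g$ with $j>x$ and the back users of $g'$ with $j\le x$. If $g\in Z$, then $x=x_{g,i}$, and if $g'\in Z$, then $x\le x_{g',i}$. Thus neither end takes any of these users, and the groups are disjoint. ∎

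### B. Encoding Compatible Choices

Consider sets $V_1,\dots,V_t\subseteq[N]$ with a symmetric compatibility relation between the elements of each two sets. Let $\omega$ be the largest number of sets from which pairwise compatible elements can be chosen, one from each.

**Lemma 6.** *One can construct in polynomial time a monotone grid with $\nu\le48t^2$ stations such that every admissible set omits at least $(t-\omega)/2$ stations. If $\omega=t$, the set of all stations is admissible.*

*Proof.* The junctions are the points of $\{0,\dots,2t+1\}^2$ other than the corners. Write $\bar x=N+1-x$.

For $r\in[t]$, *horizontal ring* $r$ consists of the junctions and horizontal links of rows $2r-1$ and $2r$, together with the two vertical links joining these rows at their ends. With $x$ ranging over $[N]$, set
$$S_{(0,2r-1)}=S_{(2t+1,2r)}=\{(x,\bar x)\},\qquad S_{(0,2r)}=S_{(2t+1,2r-1)}=\{(x,x)\}.$$
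Define *vertical ring* $r$ by exchanging the two coordinates of both positions and values. There are no other links, so $\nu\le3(2t+2)^2\le48t^2$.

At junction $(2s-1,2r-1)$, allow the compatible pairs in $V_r\times V_s$. For $r=s$, compatibility means equality. At all remaining junctions, allow $[N]^2$.

Suppose that an admissible set contains horizontal ring $r$. Let $x,x'$ be the first coordinates of the values at the left and right ends of row $2r-1$. Define $y,y'$ likewise for row $2r$. The rows give $x\le x'$ and $y\le y'$, and the end links give $\bar x\le y$ and $x'\le\overline{y'}$. Therefore
$$x\le x'\le\overline{y'}\le\bar y\le x,$$
and the first coordinate is constant along row $2r-1$. The symmetric statement holds for vertical rings.

A station lies in at most two rings. If $\mu$ stations are omitted, at least $t-2\mu$ indices keep both of their rings. For each such index, the diagonal junction makes the two constants equal. The other crossings make these elements pairwise compatible. Thus $t-2\mu\le\omega$.

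If pairwise compatible $v_1,\dots,v_t$ exist, carry $v_r$ along row and column $2r-1$, and $\bar v_r$ along row and column $2r$. This satisfies every station. ∎

### C. Optimality of the Exponent

**Theorem 3.** *Assume Gap-ETH. There are constants $c,\epsilon_0>0$ and $k_0$ such that the following hold for $\mathbf{PUM_N}$ in the plane.*

*(a) For each fixed $k\ge k_0$, no algorithm takes an instance and $\epsilon$ and returns a $(1-\epsilon)$-approximation in time $k^{c/\epsilon}n^{O(1)}$.*

*(b) For each fixed $\epsilon\le\epsilon_0$, with $k$ part of the input, no $(1-\epsilon)$-approximation algorithm runs in time $O(n^{c/\epsilon})$.*

*Assuming only $\mathrm{FPT}\ne\mathrm{W}[1]$, with $k$ part of the input, no approximation scheme runs in time $f(\epsilon)n^{O(1)}$ for a computable $f$.*

*Proof.* Split the $m$ clauses of a formula into $t$ blocks of at most $q$ clauses, with $tq\le2m$. Let $V_r$ encode the assignments to the variables of block $r$ that satisfy the block, so that $N=8^q$ suffices. Two assignments are compatible if they agree on shared variables. Apply Lemmas 6 and 5.

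If the formula is satisfiable, then $\mathrm{OPT}=k\nu$. If every assignment violates $\gamma m$ clauses, then $(t-\omega)q\ge\gamma m$, so $t-\omega\ge\gamma t/2$ and
$$\mathrm{OPT}\le k\Big(\nu-\frac{\gamma t}4\Big)\le k\nu\Big(1-\frac{\gamma}{192t}\Big).$$
A $(1-\epsilon)$-approximation distinguishes the two cases whenever $\epsilon\le\gamma/(200t)$. Take $c=\lambda\gamma/20000$, and assume that $m$ is large.

For (a), let $k_0=64\cdot7400$ and $q=\lfloor\log_{64}(k/7400)\rfloor$. Then $k\ge7400N^2$ and $\log k\le25q$. Set $t=\lceil m/q\rceil$ and $\epsilon=\gamma/(200t)$. The construction takes time polynomial in $m$, and
$$k^{c/\epsilon}\le2^{5000\,cqt/\gamma}\le2^{\lambda m/2}.$$
This contradicts Gap-ETH.

For (b), set $t=\lfloor\gamma/(200\epsilon)\rfloor$, $q=\lceil m/t\rceil$ and $k=7400\cdot64^q$. Then $t$ is a constant, $n=O(64^q)$ and $1/\epsilon\le400t/\gamma$. Hence
$$n^{c/\epsilon}=O(2^{4800\,cm/\gamma})=O(2^{\lambda m/2}).$$
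The construction takes $2^{O(m/t)}m^{O(1)}$ time, which is also $O(2^{\lambda m/2})$ if $\epsilon_0$ is small enough. This again contradicts Gap-ETH.

For the last claim, let the $V_r$ be the color classes of an instance of Multicolored Clique, which is W[1]-hard with parameter $t$ [20]. Let compatibility be adjacency, and take $k=7400N^2$. The optimum is $k\nu$ if there is a multicolored clique, and at most $k(\nu-1)$ otherwise. Taking $\epsilon=1/(100t^2)$ decides the instance. ∎

## VI. Performance Comparison

Our comparison with $\mathsf{NPUM_N}$ concerns worst-case guarantees; we report no simulations. For fixed $k$ and $\epsilon$, Theorem 1 replaces time exponential in $n_p$ by $O(n\log n)$. It also avoids a restriction that affects the ratio. As printed, Algorithm 3 of [1] selects at most $2s^2$ disks in each $s\times s$ square, where $s=2/\epsilon$. That many disks can cover the square, but they may be too few to group its users.

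**Proposition 1.** *Let $k=201$. For every $s\ge1$, there is an instance on which any solution using at most $2s^2$ disks per square of an $s\times s$ grid protects at most $(1-\frac1{402})\mathrm{OPT}$ users.*

*Proof.* Take an integer $H\ge30s$. At each point $(7i,7j)$ with $0\le i,j<H$, place a hub of $40000$ users. Around each hub, place $200$ distinct satellite users at distance exactly 2. Grouping each satellite with $200$ users of its hub protects all $40200H^2$ users.

A unit disk containing a satellite and at least $k$ users must contain that satellite's hub. The two points are then diametrically opposite, so the disk contains no other satellite. The instance meets at most $(7H/s+2)^2$ squares, which allow at most $2(7H+2s)^2\le100H^2$ disks. At least $100H^2$ satellites remain unprotected. ∎

Thus the ratio in [1, Theorem 2] fails for $\epsilon<1/402$ if the limit on disks is kept. Removing the limit avoids this example but leaves the search exponential.

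## VII. Conclusion and Future Work

We gave an approximation scheme for non-overlapping protected user maximization that runs in $O(n\log n)+k^{O(1/\epsilon)}n$ time in the plane, with exact anonymity and error constraints. Under Gap-ETH, its exponent is optimal up to a constant factor for every sufficiently large $k$.

Three questions remain. Our lower bound does not cover small fixed values of $k$. We have not proved that the exponent in Theorem 2 is optimal for $d\ge3$. Finally, the constants in Algorithm 1 are large, and a practical version would need further work.
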